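\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\Pal}{\mathrm{Pal}}
\numberwithin{equation}{section}

\title{The Advice Needed to Compute the Sphere Packing Rate, the Zero-Error Feedback Capacity and the Expurgation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boche and Deppe showed that no single Turing machine computes the sphere packing rate $R_\infty$ or the zero-error feedback capacity from a program for the channel matrix. We ask how many machines are needed if, on each channel, one of them has to be right. For $n$ inputs and $n$ outputs, the number is exactly $n(n-2)$ for $R_\infty$ when $n\ge4$, and exactly $(n-2)^2$ for the zero-error feedback capacity when $n\ge6$. For the rate below which the $k$-letter expurgation bound is infinite, the number is $n$ for $k=1$, of order $n^2$ for $k=2$, and $(\frac12-o(1))n^2$ for every $k\ge3$. The same numbers apply to the sphere packing and expurgation bounds when these are computed together with their rate intervals. They also determine the optimal numbers of mind changes and oracle queries. Except for $k=2$, we obtain the leading terms for unequal alphabets of comparable size as well.
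\end{abstract}

\noindent\textbf{Keywords:} Turing computability, discrete advice, sphere packing bound, zero-error feedback capacity, expurgation bound

\noindent\textbf{Mathematics Subject Classification:} 94A24, 03D78, 05C72

\section{Introduction}

Below the capacity introduced by Shannon \cite{S48}, the error probability of good codes for a discrete memoryless channel decays exponentially. The best exponent is the channel reliability function. It is bounded above by the sphere packing bound $E_{sp}$ and below by the $k$-letter expurgation bounds $E_{ex}(\cdot,\cdot,k)$ \cite{SGB,G68}. These bounds become infinite below certain rates, denoted by $R_\infty$ and $R_k^{ex}$. The first rate is closely tied to the zero-error feedback capacity $C_0^{FB}$ \cite{S56}.

Boche and Deppe \cite{BD} asked whether these quantities can be computed from a program that approximates the channel matrix. They proved that $R_\infty$ and $C_0^{FB}$ cannot. They also proved that $E_{sp}$ and the sequence of expurgation bounds cannot be computed together with their rate intervals. The obstruction is that one cannot decide whether a transition probability is zero. It already appears for binary alphabets, and their conclusion is the same for every alphabet size.

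In this paper we determine how far this conclusion can be strengthened. Let $\adv(f)$ be the least number of Turing machines such that on every channel one of them computes $f$. Equivalently, a single machine receives advice that takes $\adv(f)$ values. Non-computability says that $\adv(f)\ge2$. For $m$ inputs, $n$ outputs, $r=\min\{m,n\}$ and any fixed $\eta>0$, we prove the following values of $\adv(f)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
$f$ & $m=n$ & general $m,n$\\\hline
$R_\infty$ & $n(n-2)$ for $n\ge4$ & $mn-O((m+n)\log^3(m+n))$\\
$C_0^{FB}$ & $(n-2)^2$ for $n\ge6$ & $mn-O((m+n)\log^3(m+n))$\\
$R_1^{ex}$ & $n$ & $r$\\
$R_2^{ex}$ & of order $n^2$ & between $\Omega(r^2)$ and $mr$\\
$R_k^{ex}$, $k\ge3$ & $n^2/2-O(n^{7/4+\eta})$ & $mr-r^2/2-O(m^{7/4+\eta})$
\end{tabular}
\end{center}
The number of nonzero entries of the channel is always sufficient advice. For $R_\infty$ and $C_0^{FB}$ on alphabets of comparable size, nothing substantially smaller will do.

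Behind the table are extremal statements about $0/1$ matrices. For $n\ge4$ one can pass from the $n\times n$ identity to the complement of a permutation matrix, turning one zero into a one at a time, so that all but two steps change the value of the matrix game. Two exceptions are unavoidable. Similarly, the edges of a complete graph can be inserted in an order in which almost every edge changes the independence number of the third strong power.

The notion of advice is taken from Ziegler \cite{Z}, who traces it to Weihrauch and determines it for problems of linear algebra. Our reduction from advice to chains of matrices adapts his witnesses of discontinuity and standard arguments on bounded queries \cite{BGGO}. The new part is the determination of the longest chains. Boche and Deppe treated the zero-error capacity without feedback in \cite{BD0}, and studied it with a Kolmogorov oracle in \cite{BDK}. The values that fractional covering numbers can take are studied in \cite{CFGG}, without the requirement of a chain. Alon and Lubetzky \cite{AL} and Chen et al.\ \cite{Chen} study independence numbers of strong powers for a fixed graph and a growing power. Here the power is fixed and the graph grows.

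Section~\ref{s:def} contains the definitions and the reduction to chains. Sections~\ref{s:sp} and~\ref{s:fb} prove the exact formulas for $R_\infty$ and $C_0^{FB}$. Section~\ref{s:ex} treats the expurgation rates, and Section~\ref{s:rect} returns to $R_\infty$ and $C_0^{FB}$ for unequal alphabets.

\section{Definitions and Basic Results}\label{s:def}

\subsection{Concepts from Computability Theory}

We use standard computable analysis \cite{W00}. Fix $m,n\ge2$, and let $\mathcal{CH}_c$ be the set of channels with $m$ inputs, $n$ outputs and computable entries. A \emph{program} for a number or a channel returns, on input $i$, a rational approximation with error at most $2^{-i}$.

\begin{Definition}
For $f:\mathcal{CH}_c\to\mathbb R$, let $\adv(f)$ be the least $L$ for which there are Turing machines $TM_1,\dots,TM_L$ with the following property. For each $W\in\mathcal{CH}_c$, some $TM_i$ converts every program for $W$ into a program for $f(W)$. The other machines may err or run forever.
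\end{Definition}

A machine computes $f$ with $c$ \emph{mind changes} if, given a program for $W$, it prints between $1$ and $c+1$ programs, the last of which is a program for $f(W)$. It need not halt. A machine computes $f$ with $q$ \emph{queries} if it returns a program for $f(W)$ after at most $q$ membership queries to a fixed oracle set.

Following \cite{BD}, a \emph{performance function} $F(W,R)$ comes with an open rate interval that depends on $W$. To compute it means to compute both endpoints, and to evaluate $F$ by a machine that halts exactly when $R$ lies in the interval. We define $\adv(F)$ as above, with each $TM_i$ attempting this whole task.

\subsection{Concepts from Information Theory}

Logarithms are binary, and $C(W)$ is the capacity. Put
\begin{align*}
E_0(W,\rho)&=\max_P\Big[-\log\sum_y\Big(\sum_xP(x)W(y|x)^{1/(1+\rho)}\Big)^{1+\rho}\Big],\\
E_x(W,\rho,k)&=-\frac\rho k\log\min_P\sum_{u,u'}P(u)P(u')\Big(\sum_v\sqrt{W^k(v|u)W^k(v|u')}\Big)^{1/\rho},
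\end{align*}
where $u,u',v$ are words of length $k$. The two bounds are
\[
E_{sp}(W,R)=\sup_{\rho\ge0}[E_0(W,\rho)-\rho R],\qquad
E_{ex}(W,R,k)=\sup_{\rho\ge1}[E_x(W,\rho,k)-\rho R].
\]
The ratios $E_0/\rho$ and $E_x/\rho$ are non-increasing in $\rho$, and their limits are $R_\infty(W)$ and $R_k^{ex}(W)$ \cite[Chapter 5]{G68}. As in \cite{BD}, the rate intervals are $(R_\infty(W),C(W))$ and $(R_k^{ex}(W),C(W))$.

A \emph{pattern} is a $0/1$ matrix without a zero row. We identify a row or a column with its set of ones. The pattern $A_W$ has a one at $(x,y)$ when $W(y|x)>0$. The graph $G_A$ has the rows of $A$ as vertices, and two rows are adjacent when they intersect. We write $I_s$ for the identity matrix, $J$ for an all-ones matrix, and $\oplus$ for the block diagonal sum.

A \emph{packing} $\lambda$ gives nonnegative weights to the rows, with total at most $1$ in each column. A \emph{cover} $\mu$ gives nonnegative weights to the columns, with total at least $1$ in each row. The largest weight of a packing equals the least weight of a cover, and we denote it by $\tau(A)$. For $A=A_W$ it is known that
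\begin{equation}\label{e:known}
R_\infty(W)=\log\tau(A),\qquad R_k^{ex}(W)=\tfrac1k\log\alpha(G_A^{\boxtimes k}),
\end{equation}
where $\alpha$ is the independence number and $\boxtimes$ is the strong product. See \cite{G68} for the first formula, and \cite{Korn} or \cite[Remark 4]{DP} for the second. Moreover, $C_0^{FB}(W)=\log\tau(A)$ if $A$ has two disjoint rows, and $C_0^{FB}(W)=0$ otherwise \cite{S56}.

We use three elementary properties of $\tau$.
\begin{itemize}
\item[(T1)] $\tau(A\oplus B)=\tau(A)+\tau(B)$.
\item[(T2)] Deleting a row that contains another row, or a column contained in another column, does not change $\tau$.
\item[(T3)] $\tau(A)=1$ exactly when $A$ has an all-ones column. Otherwise the \emph{dual} $A^*=J-A^{\mathsf T}$ is a pattern, and $1/\tau(A)+1/\tau(A^*)=1$.
\end{itemize}
The identity in (T3) follows by exchanging the players in the matrix game $A$, whose value is $1/\tau(A)$; see also \cite{GMZ}.

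\subsection{Advice and Chains of Patterns}

Call $f$ a \emph{monotone pattern function} if $f(W)$ depends only on $A_W$, and if $A\le B$ entrywise implies $f(A)\ge f(B)$. The functions $R_\infty$, $C_0^{FB}$ and $R_k^{ex}$ are of this kind and have computable values.

\begin{Definition}
The \emph{height} $h(f)$ is the largest number of distinct values of $f$ on a chain $A_1\le A_2\le\cdots$ of $m\times n$ patterns.
\end{Definition}

Repeating a row or adding a zero column changes none of the three functions. Their heights are therefore non-decreasing in $m$ and $n$.

\begin{Theorem}\label{t:height}
Let $f$ be a monotone pattern function with computable values. Then $\adv(f)=h(f)$. The least number of mind changes is $h(f)-1$. The least number of queries, over all oracles, is $\lceil\log h(f)\rceil$, and the halting problem attains it. The lower bounds do not require the values to be computable.
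\end{Theorem}

\begin{proof}
Put $h=h(f)$, and let $\lev(A)\le h$ be the largest number of values on a chain ending at $A$. If $A\le B$, then $\lev(A)\le\lev(B)$, and equality implies $f(A)=f(B)$. From a program for $W$ we enumerate the positive entries. Once each row has one, we see an increasing sequence of patterns that ends at $A_W$.

Machine $TM_i$ waits for a pattern of level at least $i$ and prints its value from a finite table. It is correct when $\lev(A_W)=i$. Printing a new value whenever the level rises takes at most $h-1$ mind changes. The condition $\lev(A_W)\ge i$ is semi-decidable, so binary search finds the level with $\lceil\log h\rceil$ halting queries.

For the lower bounds, suppose that $L<h$ machines are given and that on every channel program at least one is correct. Take a chain $A_1\le\dots\le A_h$ with distinct values, rational channels $V_j$ with patterns $A_j$, and disjoint open rational intervals $U_j\ni f(A_j)$. For any $e$, run the machines on $e$ and run the programs they return. A machine \emph{claims} $j$ when its approximations first certify membership in one of the intervals, and that interval is $U_j$. Each machine claims at most one index.

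Let $j(s)$ be the least index not claimed within $s$ steps. It is non-decreasing in $s$ and at most $L+1\le h$. The channel
\[
W_e=\sum_{s\ge1}2^{-s}V_{j(s)}
\]
is computable uniformly in $e$. By the recursion theorem, some $e$ is a program for $W_e$. The pattern of this channel is $A_j$ with $j=\lim_sj(s)$. A correct machine would claim $j$, but $j$ is never claimed. This is a contradiction.

Finally, a machine with $c$ mind changes yields $c+1$ machines as above, one for each output position. A machine with $q$ queries yields $2^q$ machines, one for each string of answers.
\end{proof}

The next lemma shows that the two bounds need advice only for their lower endpoints.

\begin{Lemma}\label{l:perf}
We have $\adv(E_{sp})=h(R_\infty)$ and $\adv(E_{ex}(\cdot,\cdot,k))=h(R_k^{ex})$.
\end{Lemma}

\begin{proof}
The lower endpoint is part of the task, and $C$ is computable. It thus suffices to evaluate each bound without advice. Let $e(\rho)$ be $E_0(W,\rho)$ or $E_x(W,\rho,k)$. Verify $R<C(W)$, and search in parallel for an integer $\rho_0\ge1$ with $e(\rho_0)/\rho_0<R$. Both tests succeed exactly on the rate interval. For $\rho\ge\rho_0$,
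\[
e(\rho)-\rho R\le\rho\,(e(\rho_0)/\rho_0-R)\le e(\rho_0)-\rho_0R .
\]
So the supremum is the maximum of a computable continuous function on a known compact interval, and it can be computed.
\end{proof}

\section{Results for $R_\infty$ and the Sphere Packing Bound}\label{s:sp}

In this section and the next we take $m=n$. A \emph{step} turns one zero into a one. It is \emph{strict} if it lowers $\tau$, and \emph{flat} otherwise. Every chain extends to a \emph{saturated} chain $A_n\le A_{n+1}\le\dots\le A_{n^2}=J$, where $A_i$ has $i$ ones. All rows of $A_n$ are singletons.

\begin{Lemma}\label{l:start}
Start from a pattern whose rows are singletons, and make only strict steps. Then $\tau$ remains an integer, some row remains a singleton, and any two columns share at most one row.
\end{Lemma}

\begin{proof}
Let $S$ be the set of $y$ such that $\{y\}$ is a row. We show by induction that every row meets $S$, which gives $\tau=|S|$. A step that preserves $S$ is flat. So a strict step changes a row $\{b\}$ into $\{b,y\}$ and replaces $S$ by $S'=S\setminus\{b\}$. If some row now missed $S'$, then together with the singletons it would give $|S|$ disjoint rows, and the step would be flat. Hence every row meets $S'$, and in particular $y\in S'$.

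Thus all rows have size at most two. A row $\{b,y\}$ can be created only while $b,y\in S$, and its creation removes one of them from $S$ for good. So no such row is created twice.
\end{proof}

Let $T=J-I_3$ and $F_s=(T\oplus I_{s-3})^*$ for $s\ge4$. Write $A\to_tB$ if $t$ strict steps lead from $A$ to $B$, up to permutations of rows and columns. By (T1), this relation survives adding a common direct summand. By (T3), it implies $B^*\to_tA^*$ when $\tau(B)>1$.

\begin{Lemma}\label{l:absorb}
For every $s\ge4$ we have $F_s\oplus I_1\to_{2s-1}F_{s+1}$.
\end{Lemma}

\begin{proof}
Consider the following chain of $5\times5$ patterns, where $145$ denotes the row $\{1,4,5\}$. Each value of $\tau$ is certified by a packing and a cover of equal weight.
\begin{center}
\begin{tabular}{r|l|c|l|l}
 & rows & $\tau$ & packing $\lambda$ & cover $\mu$\\\hline
1 & 1, 4, 3, 2, 5 & $5$ & $(1,1,1,1,1)$ & $(1,1,1,1,1)$\\
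2 & 14, 4, 3, 2, 5 & $4$ & $(0,1,1,1,1)$ & $(0,1,1,1,1)$\\
3 & 14, 24, 3, 12, 5 & $7/2$ & $(1,1,2,1,2)/2$ & $(1,1,2,1,2)/2$\\
4 & 14, 24, 3, 123, 5 & $3$ & $(1,0,1,0,1)$ & $(0,0,1,1,1)$\\
5 & 14, 24, 34, 123, 5 & $8/3$ & $(1,1,1,2,3)/3$ & $(1,1,1,2,3)/3$\\
6 & 145, 24, 34, 123, 5 & $5/2$ & $(0,1,1,1,2)/2$ & $(0,1,1,1,2)/2$\\
7 & 145, 24, 34, 123, 25 & $2$ & $(0,0,1,0,1)$ & $(0,1,0,1,0)$\\
8 & 145, 24, 34, 123, 235 & $9/5$ & $(3,1,1,2,2)/5$ & $(1,2,2,3,1)/5$\\
9 & 145, 124, 34, 123, 235 & $7/4$ & $(2,1,1,1,2)/4$ & $(1,1,2,2,1)/4$\\
10 & 145, 124, 234, 123, 235 & $5/3$ & $(2,0,1,1,1)/3$ & $(1,1,1,1,1)/3$\\
11 & 1345, 124, 234, 123, 235 & $3/2$ & $(1,1,0,0,1)/2$ & $(1,1,1,0,0)/2$\\
12 & 1345, 1245, 234, 123, 235 & $7/5$ & $(2,2,1,1,1)/5$ & $(1,2,2,1,1)/5$
\end{tabular}
\end{center}
Up to permutations, lines 3, 5 and 12 are $T\oplus I_2$, $F_4\oplus I_1$ and $F_5$. Lines 5 to 12 prove the case $s=4$. In general, put
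\[
B_s=(F_s\oplus I_1)^*=\begin{pmatrix}T\oplus I_{s-3}&\mathbf 1\\ \mathbf 1^{\mathsf T}&0\end{pmatrix}.
\]
Since $\tau(F_s\oplus I_1)>2$, we have $1<\tau(B_s)<2$.

Let $s\ge5$ and delete the one at $(s,s+1)$ from $B_s$. Rows $1$ and $s$ are now disjoint, and columns $s$ and $s+1$ cover all rows, so $\tau=2$. Deleting also the one at $(s+1,s)$ leaves $B_{s-1}\oplus I_1$, for which $\tau>2$. Hence $B_{s-1}\oplus I_1\to_2B_s$.

The dual of the case $s=4$ is $T\oplus I_2\to_7B_4$. Therefore
\[
T\oplus I_{s-2}\to_7B_4\oplus I_{s-4}\to_2B_5\oplus I_{s-5}\to_2\cdots\to_2B_s .
\]
These are $2s-1$ steps, and dualizing proves the lemma.
\end{proof}

\begin{Theorem}\label{t:sp}
For $m=n\ge4$ we have $\adv(R_\infty)=\adv(E_{sp})=n(n-2)$.
\end{Theorem}

\begin{proof}
By Theorem~\ref{t:height} and Lemma~\ref{l:perf}, it suffices to find the height of $\tau$.

\emph{Lower bound.} In lines 1 to 5 of the table, replace the last summand $I_1$ by $I_{n-4}$. This gives five values on a chain that ends at $F_4\oplus I_{n-4}$. Lemma~\ref{l:absorb} continues the chain to $F_n$ in
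\[
\sum_{s=4}^{n-1}(2s-1)=(n-1)^2-9
\]
strict steps. Up to permutations, $F_n$ is the dual of the third pattern of the chain. The duals of the second and first patterns give two more values, and $J$ gives another. The total is $5+(n-1)^2-9+3=n(n-2)$.

\emph{Upper bound.} Take a saturated chain on which $\tau$ is not constant, and let $A_e$ be its last pattern with $\tau>1$. Let $z$ be the number of zeros of $A_e$, and let $g$ be the number of flat steps up to $A_e$. Every column of $A_e$ has a zero, so $z\ge n$. The number of values on the chain is
\[
n^2-z-n-g+2 .
\]
This is at most $n(n-2)$ if $z+g\ge n+2$. If $g=0$, Lemma~\ref{l:start} gives at most $n$ values.

It remains to exclude $g=1$ and $z=n$. Before the flat step, the values are integers in $[2,n]$, so at most $n-2$ steps precede it. The rows of $A_e^*$ are singletons. Applying the same argument to the reversed dual chain shows that at most $n-2$ steps lie between the flat step and $A_e$. Hence $n^2-2n\le2n-3$, which is false for $n\ge4$.
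\end{proof}

\section{Results for the Zero-Error Capacity with Feedback}\label{s:fb}

We now turn to $C_0^{FB}$. It agrees with $R_\infty$ only while two rows are disjoint, so it does not see the values $\tau<2$.

\begin{Theorem}\label{t:fb}
For $m=n\ge6$ we have $\adv(C_0^{FB})=(n-2)^2$.
\end{Theorem}

\begin{proof}
\emph{Lower bound.} Take the chain of Theorem~\ref{t:sp} for size $n-1$ and add the summand $I_1$. Each resulting pattern has two disjoint rows, so we obtain $(n-1)(n-3)$ positive values. The pattern $J$ adds the value $0$, for a total of $(n-2)^2$.

\emph{Upper bound.} Apart from $0$ and $1$, every value of $C_0^{FB}$ is $\log\tau$ with $\tau>2$. Let $\nu\ge1$ be the number of values $\tau>2$ on a saturated chain. We must show that $\nu\le n^2-4n+2$. Let $A_e$ be the first pattern at which the smallest of these values occurs.

Suppose first that $A_e$ has a singleton row $\{y\}$. Then so do all earlier patterns. In each $A_i$ with $i\le e$, delete this row and the column $y$, and replace every other row that contained $y$ by an all-ones row. This lowers $\tau$ by exactly $1$ and gives a chain of size $n-1$ on which $\tau>1$. Appending $J$ and applying Theorem~\ref{t:sp} gives $\nu\le(n-1)(n-3)-1$, as required.

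Now suppose that $A_e$ has no singleton row. Then $e>n$, and the step into $A_e$ is strict. Let $z$ count the zeros of $A_e$, and let $g$ count the flat steps up to $A_e$. Since $\nu=n^2-z-n-g+1$, we need
\begin{equation}\label{e:goal}
z+g\ge3n-1 .
\end{equation}
Let $Z_y$ be the set of zeros in column $y$ of $A_e$. These sets are the rows of $A_e^*$. Any two of them intersect, because $\tau(A_e)>2$. Every input lies outside $Z_y$ for at least two indices $y$. It follows that $|Z_y|\ge2$ for all $y$.

Among columns with the same set $Z_y$ of size at most $3$, one is the first to reach the form it has in $A_e$. There is no tie, since the columns of $A_n$ are disjoint. Call the other columns \emph{repeats}. By (T2), the step that completes a repeat is flat.

By Lemma~\ref{l:start}, there is a first flat step up to $A_e$, and just after it any two columns share at most two rows. A completed repeat shares at least $n-3\ge3$ rows with another column. So the first flat step completes no repeat. Put $w_y=|Z_y|+1$ for repeats and $w_y=|Z_y|$ otherwise. Then $z+g\ge1+\sum_yw_y$, and \eqref{e:goal} follows once we show that $\sum_yw_y\ge3n-2$.

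Let $s$ be the number of distinct sets $Z_y$ of size two. Exactly $s$ columns have weight $2$, and the others have weight at least $3$. This settles $s\le2$. For $s\ge3$, the pairwise intersecting pairs form a star or a triangle.

In a star, two of the sets $Z_y$ avoid the centre, so both contain all $s$ leaves. If $s\ge4$, the total weight is at least $3n-s+2(s-3)\ge3n-2$. If $s=3$, then one of these two sets has size at least $4$, or they coincide and one column is a repeat. The total is again at least $3n-2$.

Finally, suppose that the pairs form a triangle on $\{1,2,3\}$. Every $Z_y$ contains two of these points, so $\tau(A_e^*)\le3/2$. Passing to $A_{e-1}^*$ enlarges a single set. Two sides of the triangle remain, say $\{1,3\}$ and $\{2,3\}$, and so does some set that avoids $3$. These three sets have no common point, so weight $1/2$ on each is a packing. Thus $\tau(A_{e-1}^*)\ge3/2$, which contradicts the strictness of the step into $A_e$.
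\end{proof}

\section{Results for the Expurgation-Bound Rates}\label{s:ex}

In this section $m$ and $n$ are arbitrary. Put $r=\min\{m,n\}$ and $d(m,n)=(r-1)(m-r/2)$. For $n\ge m$ we have $d(m,n)=\binom m2$.

\begin{Theorem}\label{t:ex}
Let $a_k=\adv(R_k^{ex})=\adv(E_{ex}(\cdot,\cdot,k))$. There is a constant $c>0$, and for every $\eta>0$ a constant $c_\eta$, such that for all $m,n\ge2$:
\begin{enumerate}
\item $a_1=r$;
\item $a_k\le d(m,n)+1$ for all $k$;
\item $a_k\ge cr^2$ for all $k\ge2$;
\item $a_k\ge d(m,n)-c_\eta m^{7/4+\eta}$ for all $k\ge3$.
\end{enumerate}
\end{Theorem}

The upper bound is a dimension count, in the spirit of the rigidity bound for weakly saturated graphs \cite{Kalai}.

\begin{proof}[Proof of 1 and 2]
We have $1\le\alpha(G_A)\le r$. Filling the first column of $I_r$ one entry at a time realizes all $r$ values.

For 2, let $\mathcal V_A$ be the Zariski closure of the set of matrices $XX^{\mathsf T}$, where $X$ is a complex $m\times n$ matrix supported in $A$. This variety is irreducible and grows with $A$. It contains all diagonal matrices. It lies in the variety of symmetric matrices of rank at most $r$, which has dimension $mr-\binom r2$. The entry $(x,x')$ vanishes on $\mathcal V_A$ exactly when rows $x$ and $x'$ are disjoint. So along a chain, each change of $G_A$ strictly enlarges $\mathcal V_A$ and raises its dimension. There are at most $mr-\binom r2-m=d(m,n)$ changes.
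\end{proof}

For the lower bounds, we build a chain on which the Lov\'asz number falls in many small steps. A fixed auxiliary graph then makes these steps visible to the independence number. Auxiliary graphs were used to attain upper bounds on $\alpha$ in \cite{Hales,ADRSW}. Here they must be small and sparse, and still give very high accuracy.

\subsection{A Staircase of Patterns}

Let $M\ge N\ge1$, let $P$ be a pattern, and let $D_1,\dots,D_M$ be sets of columns of $P$. For $1\le j\le N$ and $j<l\le M$, define $A(j,l)$ as follows. Add zero columns $y_0,\dots,y_N$ to $P$, and then add rows $1,\dots,M$:
\begin{itemize}
\item row $i\le j$ is $\{y_i\}$;
\item row $i>j$ is $\{y_0\}\cup D_i\cup\{y_s:j<s\le\min\{i,N\}\}$, together with $y_j$ if $i<l$.
\end{itemize}
Ordered by decreasing $j$ and then by increasing $l$, these patterns form a chain with $MN-\binom{N+1}2$ members.

Rows $1,\dots,j$ and $l$ are pairwise disjoint. Rows $j,\dots,l-1$ share $y_j$, and rows $l,\dots,M$ share $y_0$. Suppose that weights $c_i\in[0,1]$ sum to at most $1$ on each of these last two groups, and that $0\le\pi_1<\dots<\pi_M<1$. Then
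\begin{equation}\label{e:stair}
\sum_{i=1}^Mc_i-\sum_{i\ge l}c_i\pi_i\le j+1-\pi_l .
\end{equation}

\subsection{Graphs with a Small Surplus}

We use the following facts from \cite{L79}. The Lov\'asz number $\vartheta$ is at least $\alpha$ and is multiplicative under $\boxtimes$. It equals the maximum of $\sum_x\langle\psi,u_x\rangle^2$ over unit vectors $\psi,u_x$ such that adjacent vertices have orthogonal vectors. For $p\in\{5,17\}$, the Paley graph $\Pal_p$ is vertex-transitive and self-complementary, so $\vartheta(\Pal_p)=\sqrt p$ and $\alpha(\Pal_p\boxtimes\Pal_p)=p$.

\begin{Lemma}\label{l:parts}
Partition the vertices of a graph $G$ into parts $V$. There are weights $c_V\in[0,1]$ such that $\vartheta(G)\le\sum_Vc_V\vartheta(G[V])$, and such that the weights of any pairwise completely joined parts sum to at most $1$.
\end{Lemma}

\begin{proof}
Take optimal vectors for $G$. Let $c_V$ be the squared length of the projection of $\psi$ onto the span of $\{u_x:x\in V\}$. The part $V$ contributes at most $c_V\vartheta(G[V])$. Completely joined parts have orthogonal spans.
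\end{proof}

Let $X_p(a,b)$ consist of $a$ copies of $\Pal_p$ and $b$ single vertices. Join copy $i$ completely to single vertex $i'$ when the intervals $(\frac{i-1}a,\frac ia)$ and $(\frac{i'-1}b,\frac{i'}b)$ meet. This graph has $O(a+b)$ vertices and edges. We call $\epsilon=a\sqrt p-b$ its \emph{surplus}.

Use the copies and the single vertices as parts in Lemma~\ref{l:parts}, and let $\bar c$ and $\bar c'$ be their respective average weights. Integrating over $(0,1)$ gives $\bar c+\bar c'\le1$. These parts therefore contribute
\begin{equation}\label{e:X}
a\sqrt p\,\bar c+b\bar c'\le b+\epsilon\bar c .
\end{equation}

Put $\gamma_5=\sqrt5-2$ and $\gamma_{17}=\sqrt{17}-4$. For $s\ge1$, write $\gamma_p^{-s}=a\sqrt p+b$ with positive integers $a,b$, and let $X_{p,s}=X_p(a,b)$. This graph has size $O(\gamma_p^{-s})$. By conjugation, its surplus is $(-1)^{s+1}\gamma_p^s$.

We also need a case of Schmidt's theorem on linear forms in algebraic numbers \cite{Sch}. For every $\eta>0$ there is $c'_\eta>0$ such that all integers $u,v,w$ with $(u,v)\ne(0,0)$ satisfy
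\begin{equation}\label{e:schmidt}
|u\sqrt5+v\sqrt{17}-w|\ge c'_\eta\max\{|u|,|v|\}^{-2-\eta}.
\end{equation}

\subsection{The Lower Bounds}

\begin{proof}[Proof of 3 and 4 in Theorem~\ref{t:ex}]
Let $\mathcal S=\{5\}$ for statement 3 and $\mathcal S=\{5,17\}$ for statement 4. Fix an integer $K\ge2$. Implied constants may depend on $\eta$ only. We represent a graph by the pattern with one private column for each vertex and one column for each edge.

\emph{Step 1: many separated numbers.} For $p\in\mathcal S$, let $s$ be the least odd integer with $\gamma_p^s\le1/(4K)$. Take $K-1$ copies each of $X_{p,s}$ and $X_{p,s+2}$, and call all these graphs \emph{blocks}. Let $P$ represent their disjoint union. It has $O(K^2)$ rows and columns. Let $\beta=O(K^2)$ be the sum of $a\sqrt p$ over all blocks. The surpluses are positive and sum to at most $1-1/K$.

Choosing between $0$ and $K-1$ blocks of each kind gives $K^{2|\mathcal S|}$ sums of surpluses. These sums are distinct. Indeed, suppose that a difference $\sum_p\Delta_p$ vanishes, where $\Delta_p\in\mathbb Z[\sqrt p]$ comes from the blocks for $p$. Then each $\Delta_p$ is an integer of absolute value less than $1$, and hence zero. Since $\gamma_p^2$ is irrational, the two choices agree.

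Let $\delta\le1/K$ be the least gap between the sums. Each gap has the form $|u\sqrt5+v\sqrt{17}-w|$ with $(u,v)\ne(0,0)$ and $u,v,w=O(K^2)$. If $\mathcal S=\{5\}$, then $v=0$ and $|5u^2-w^2|\ge1$. Together with \eqref{e:schmidt}, this gives
\begin{equation}\label{e:gap}
\delta=\Omega(K^{-2})\ \text{ if }|\mathcal S|=1,\qquad
\delta=\Omega(K^{-4-2\eta})\ \text{ if }|\mathcal S|=2 .
\end{equation}

\emph{Step 2: the chain.} Let $N\le M\le K^{2|\mathcal S|}$. Choose sets of blocks $\sigma_1,\dots,\sigma_M$ with total surpluses $\pi_1<\dots<\pi_M$. Let $D_i$ consist of the private columns of all Paley vertices in the blocks of $\sigma_i$. Write $G(j,l)$ for the graph of $A(j,l)$, and put
\[
\phi(j,l)=\beta+j+1-\pi_l .
\]
Along the chain, $\phi$ falls by at least $\delta$ each time. When $j$ changes, this uses $1-\pi_M\ge1/K$.

Apply Lemma~\ref{l:parts} with the new rows, the Paley copies and the single vertices as parts. The rows $i\ge l$ with $\sigma_i$ containing a given block form a clique that is completely joined to each of its Paley copies. So for this block, $\bar c$ is at most $1$ minus the total weight of those rows. Summing \eqref{e:X} over the blocks and using \eqref{e:stair} gives
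\begin{equation}\label{e:theta}
\vartheta(G(j,l))\le\sum_ic_i+\beta-\sum_{i\ge l}c_i\pi_i\le\phi(j,l).
\end{equation}

Conversely, take rows $1,\dots,j,l$, the single vertices of the blocks in $\sigma_l$, and the Paley copies of all other blocks. They induce a disjoint union of single vertices and Paley graphs. The Lov\'asz numbers of these components sum to $\phi(j,l)$, and the Paley graphs account for at most $\beta$ of this sum.

\emph{Step 3: the auxiliary graphs.} Put $Q=2\sqrt{\beta/\delta}$. For $p\in\mathcal S$, let $t$ be the least positive even integer with $\gamma_p^t\le1/Q$, and write $H_p=X_{p,t}=X_p(a'_p,b'_p)$. This graph has size $O(Q)$. Its surplus is negative, so \eqref{e:X} gives $\alpha(H_p)=\vartheta(H_p)=b'_p$. Since $b'_p\ge\gamma_p^{-t}/2$,
\[
\alpha(\Pal_p\boxtimes H_p)\ge pa'_p=\sqrt p\,(b'_p-\gamma_p^t)\ge\sqrt p\,b'_p(1-2/Q^2).
\]
Let $H$ be the strong product of the graphs $H_p$, and let $B=\prod_pb'_p$. Then $\alpha(H)=\vartheta(H)=B$, and $\alpha(\Pal_p\boxtimes H)\ge B\sqrt p\,(1-2/Q^2)$ for each $p\in\mathcal S$. We have $2\beta/Q^2=\delta/2$. The induced subgraph of Step 2 and the bound \eqref{e:theta} therefore give
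\[
B\,(\phi(j,l)-\delta/2)\le\alpha(G(j,l)\boxtimes H)\le B\,\phi(j,l).
\]
So $\alpha(G(j,l)\boxtimes H)$ strictly decreases along the chain.

\emph{Step 4: counting.} Add to $A(j,l)$, as direct summands, the patterns of the graphs $H_p$ and the pattern $I_1$. The $k$-th power of the resulting graph is a disjoint union of $k$-fold products of its parts. The independence number of each product is non-increasing along the chain. For $k\ge1+|\mathcal S|$, one of the products is $G(j,l)\boxtimes H$. By \eqref{e:known}, $R_k^{ex}$ takes $MN-\binom{N+1}2$ values on the chain. The patterns have at most $M+\omega$ rows and $N+\omega$ columns, for an integer $\omega=O(K^2+Q)$ that does not depend on $M$ and $N$.

For statement 3, \eqref{e:gap} gives $\omega=O(K^2)$. Take $M=N=K^2$, with $K$ a sufficiently small constant multiple of $\sqrt r$. This yields $\Omega(r^2)$ values. Bounded $r$ is covered by decreasing $c$.

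For statement 4, take $K=\lceil m^{1/4}\rceil$. Then $\omega=O(K^{3+\eta})=O(m^{3/4+\eta})$. If $r\le\omega$, the claim is trivial. Otherwise $M=m-\omega$ and $N=r-\omega$ yield $d(m,n)-O(m\omega)$ values.
\end{proof}

\begin{Remark}\label{r:E}
Shannon capacity is superadditive under disjoint union \cite{S56} and at most $\vartheta$. The graph in Step 4 therefore has Shannon capacity exactly $\phi(j,l)+\sum_pb'_p+1$. In \cite{BD}, the zero-error capacity is the lower endpoint of the rate interval of the reliability function. Hence the lower bound in statement 4 also holds for the reliability function as a performance function.
\end{Remark}

\section{Behavior of $R_\infty$ and $C_0^{FB}$ for Unequal Alphabets}\label{s:rect}

The staircase fills only the part of a matrix on and below the diagonal. For $\tau$, duality lets us fill the remaining part as well.

\begin{Theorem}
For all $m,n\ge2$, both $\adv(R_\infty)$ and $\adv(C_0^{FB})$ equal $mn-O((m+n)\log^3(m+n))$.
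\end{Theorem}

\begin{proof}
A chain has at most $m(n-1)+1$ distinct members, which gives the upper bound. Adding a summand $I_1$ reduces the lower bound for $C_0^{FB}$ to that for $R_\infty$. By (T3), the height of $\tau$ is symmetric in $m$ and $n$, so assume $m\ge n$.

Let $t=\lceil\log m\rceil$, and let $q_1,\dots,q_t$ be the first $t$ primes above $t$. The pattern $P=\bigoplus_s(J-I_{q_s+1})$ has order $\omega=O(t^3)$. The subset sums of the numbers $1/q_s$ are distinct and less than $1$. Put $M=m-2\omega-1$ and $N=n-2\omega-1$. We may assume $N\ge3$, since otherwise the claim is trivial.

Choose sets $\sigma_i\subseteq\{1,\dots,t\}$ whose sums $\pi_i=\sum_{s\in\sigma_i}1/q_s$ strictly increase for $1\le i\le M$. Let $D_i$ consist of the first columns of the summands $s\in\sigma_i$. With $\beta=\sum_s(1+1/q_s)$, we claim that
\begin{equation}\label{e:tau}
\tau(A(j,l))=\beta+j+1-\pi_l .
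\end{equation}
Take a packing with weight $c_i$ on the new row $i$. Summing the column constraints of summand $s$ bounds the total weight of its rows by
\[
1+\frac1{q_s}-\frac1{q_s}\sum_{i\ge l:\ s\in\sigma_i}c_i .
\]
Now \eqref{e:stair} gives the upper bound in \eqref{e:tau}. For equality, put weight $1$ on rows $1,\dots,j,l$. If $s\notin\sigma_l$, put weight $1/q_s$ on each row of summand $s$. If $s\in\sigma_l$, put weight $1$ on its row that avoids the first column.

Let $P_0$ be $P$ with the zero column $y_0$ added. The patterns $A(j,l)\oplus P_0^*$ have size $m\times n$. By \eqref{e:tau}, they give $MN-\binom{N+1}2$ values of $\tau$, all above $2$.

To continue the chain, take a second staircase with both parameters equal to $N-1$. Its members and their duals have the form
\[
A'=\begin{pmatrix}U&V\\0&P_0\end{pmatrix},\qquad
(A')^*=\begin{pmatrix}J-U^{\mathsf T}&J\\J-V^{\mathsf T}&P_0^*\end{pmatrix},
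\]
where $U$ is lower triangular of order $N-1$. In reverse order, the duals form a chain with $\binom{N-1}2$ values, all below $2$. To each dual add $\omega+2$ columns that have ones exactly in the first $N-1$ rows. Then add all-ones rows until there are $m$ rows. By (T2), $\tau$ is unchanged.

Each enlarged dual contains $A(1,M)\oplus P_0^*$. To see this, match the two copies of $P_0^*$. Match the first $N-1$ rows with the staircase rows $1,\dots,N-1$, and the first $N-1$ columns with $y_2,\dots,y_N$. Match the added rows and columns with the remaining ones. Staircase row $i$ contains $y_s$ only if $s\le i$, and $J-U^{\mathsf T}$ has ones everywhere below its diagonal. This proves the containment.

The two chains thus join into one, with $MN-2N+1=mn-O(m\omega)$ values.
\end{proof}

\section{Conclusions}

The results of \cite{BD} rule out a single algorithm for $R_\infty$ and for $C_0^{FB}$. On $n$-letter channels they can be strengthened to rule out any $n(n-2)-1$ algorithms for $R_\infty$ when $n\ge4$, and any $(n-2)^2-1$ algorithms for $C_0^{FB}$ when $n\ge6$. In both cases one more algorithm is enough. For the expurgation rates, the advice jumps from linear to quadratic between one and two letters. Three letters already require asymptotically as much as any larger number.

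These statements concern channels given by approximating programs. For exactly given rational channels, all three quantities are computable without advice. We have not determined the leading constant for $k=2$, or exact formulas for $R_\infty$ and $C_0^{FB}$ on unequal alphabets. For the reliability function itself, Remark~\ref{r:E} gives only a lower bound.

\end{document}
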